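# An inverse spectral problem for pinned Brownian sheets, with applications to testing independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazarov and Stepanova attached a Green function on $[0,1]^m$ to every monotone Boolean function of $m$ variables. It is the covariance of a Brownian sheet pinned to zero on a union of faces. We ask whether its spectrum determines these faces up to a permutation of the coordinates. For a generic symmetric weight we characterize all isospectral pairs, and deduce that the answer is positive for $m\le6$ and for almost all boundary conditions as $m\to\infty$. For every $m\ge7$ and every symmetric measure, including Lebesgue measure, the answer is negative. One spectrum can be shared by doubly exponentially many problems. Consequently, essentially different tests of independence can have the same limiting null distribution.

**Keywords**: Green function; Brownian sheet; isospectrality; transplantation; multivariate independence

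**AMS Subject Classification**: 60G15; 35R30; 62G10; 05C50

## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be a sample from an $m$-variate distribution with continuous margins, and suppose that the independence of the coordinates is to be tested. The usual quadratic statistics converge to the squared $L_2$-norm of a Brownian sheet conditioned to vanish on certain faces of $[0,1]^m$. These faces are a vertex for the Cramér–von Mises statistic, $m$ edges for the Blum–Kiefer–Rosenblatt statistic, and $m$ facets for the tied-down statistic. Nazarov and Stepanova [16] found the covariance for an arbitrary family of faces through $(1,\dots,1)$, and observed that there are as many such families as monotone Boolean functions.

The limit law depends only on the eigenvalues of the covariance, and renumbering the coordinates does not change them. In this paper we ask whether there are any other coincidences: *does the spectrum determine where the sheet is pinned?*

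We show that two problems are isospectral for a generic symmetric weight exactly when an orthogonal linear combination of coordinate permutations carries one to the other. This is equivalent to a counting condition on the pinned faces (Theorem 1). Nontrivial pairs of this kind exist if and only if $m\ge7$ (Theorem 2). They can form doubly exponential families (Theorem 3), but almost all problems belong to no such pair (Theorem 4). All our examples work for Lebesgue measure. For that measure we also prove the converse when the pinned faces form a regular graph (Theorem 5).

The closest earlier results are the spectral equivalences of Deheuvels, Peccati and Yor [6] and of Nazarov and Nikitin [15]. They relate a pinned sheet to a field of another kind, such as a centered sheet. They do not compare different pinnings, and they give no necessary conditions. For the Laplacian, isospectral problems are built by the methods of Sunada [20] and Buser [3], and examples with different boundary conditions on one domain appear in [12]. Okada and Shudo [17] and Herbrich [11] characterized transplantability by traces of words, and Pesce [18] proved a generic converse to Sunada's theorem. Theorem 1 is an analogue of these results for our non-elliptic operator. Its main step, which recovers the combinatorics of the faces from the spectrum, uses the kinks of the Green function.

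Section 2 sets up the spectral problem, and Section 3 proves the criterion. Section 4 studies when and how often the criterion is met. Section 5 returns to the tests.

## 2. Spectral problem

Let $I^m=[0,1]^m$ and $M=\{1,\dots,m\}$, $m\ge2$. For $S\subset M$ consider the $|S|$-dimensional face $F_S=\{x\in I^m:x_j=1\text{ for }j\notin S\}$. A *complex* is a family $\Sigma\subset2^M$ closed under taking subsets, and $\bar\Sigma=2^M\setminus\Sigma$. Two complexes are *congruent* if a permutation of $M$ maps one onto the other.

Let $\phi_x$ be the indicator of the box $[0,x]$. The space $\mathbf H^m$ of [16] consists of the functions $\Omega(x)=\langle\omega,\phi_x\rangle$, $\omega\in L_2(I^m)$, with norm $\|\omega\|$. We impose the conditions $\Omega|_{F_S}=0$, $S\in\Sigma$. In the notation of [16] this is the problem $\mathcal M=\{M\setminus S:S\in\Sigma\}$.

We use the Hoeffding decomposition $L_2(I^m)=\bigoplus_SL_S$, cf. [5]. Here $L_S$ consists of the functions of $x_S=(x_j)_{j\in S}$ with zero mean in each of these variables. For $\mathcal F\subset2^M$ let $Q_{\mathcal F}$ be the projection onto $\bigoplus_{S\in\mathcal F}L_S$. The function $\Omega$ vanishes on $F_S$ exactly when $\omega$ is orthogonal to all functions of $x_S$. So the boundary conditions read $Q_\Sigma\omega=0$, and the Green function is

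$$
G_\Sigma(x,y)=\langle Q_{\bar\Sigma}\phi_x,\phi_y\rangle=\sum_{S\in\bar\Sigma}\ \prod_{j\in S}\big(\min(x_j,y_j)-x_jy_j\big)\prod_{j\notin S}x_jy_j. \tag{1}
$$

This is Theorem 1 of [16] in expanded form.

A finite measure $\mu$ on $I^m$ is *symmetric* if it is invariant under the group $\mathfrak S_m$ of coordinate permutations. A *weight* is a positive continuous symmetric density. Weights carry the uniform topology. We call $\Sigma$ and $\Sigma'$ *isospectral for $\mu$* if the kernels $G_\Sigma$ and $G_{\Sigma'}$ have the same nonzero eigenvalues in $L_2(\mu)$, with multiplicities. Equivalently, they have the same power sums

$$
p_r(\Sigma,\mu)=\int\prod_{i=1}^rG_\Sigma(x^i,x^{i+1})\,d\mu^{\otimes r}=\operatorname{tr}(Q_{\bar\Sigma}R_\mu)^r,\qquad r\ge1, \tag{2}
$$

where indices are taken modulo $r$ and $R_\mu=\int\langle\cdot,\phi_x\rangle\phi_x\,d\mu(x)$.

A *transplantation* is an element $T=\sum t_\sigma\sigma$ of the group algebra $\mathbb R[\mathfrak S_m]$ with $T^*T=1$ and $\sum t_\sigma=1$, where $\sigma^*=\sigma^{-1}$. It acts orthogonally in every orthogonal representation, fixes invariant vectors, and commutes with equivariant maps. We say that $T$ *transplants* $\mathcal F$ to $\mathcal F'$ if $TQ_{\mathcal F}=Q_{\mathcal F'}T$. Transplantability is an equivalence relation, and it passes to complements in $2^M$.

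A *chain* in $\mathcal F$ is a sequence $(S_1,\dots,S_r)$ of its members, indexed modulo $r$, with repetitions allowed. Its *type* is the array

$$
|S_i\cap\dots\cap S_{i+l}|=\dim(F_{S_i}\cap\dots\cap F_{S_{i+l}}),\qquad1\le i\le r,\quad0\le l<r.
$$

A *run* of $j\in M$ is a maximal cyclic interval of indices $i$ with $j\in S_i$. By inclusion–exclusion, knowing the type is the same as knowing the multiset of all runs.

Let $E_k$ be the Euclidean space whose orthonormal basis is the set of ordered $k$-tuples of distinct elements of $M$, and let $E=\bigoplus_{k=0}^mE_k$. Let $P_{\mathcal F}$ project onto the tuples whose underlying set is in $\mathcal F$.

**Proposition 1.** *Let $\mathcal F,\mathcal F'\subset2^M$.*

*(a) A transplantation $T$ transplants $\mathcal F$ to $\mathcal F'$ if and only if $TP_{\mathcal F}=P_{\mathcal F'}T$.*

*(b) Such a $T$ exists if and only if $\mathcal F$ and $\mathcal F'$ have equally many chains of each type.*

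*Proof.* (a) Let $g\in L_2(I^k)$ have zero mean in each variable. The map $(j_1,\dots,j_k)\mapsto g(x_{j_1},\dots,x_{j_k})$ from $E_k$ to $L_2(I^m)$ is equivariant and intertwines every $P_{\mathcal F}$ with $Q_{\mathcal F}$. The ranges of these maps span $L_2(I^m)$. The map is injective if $g$ is a tensor product of orthonormal functions. Both implications follow.

(b) The commutant $\mathcal C$ of $\mathfrak S_m$ on $E$ is spanned by the indicator matrices of the orbits on pairs of tuples. An orbit records the two lengths and the positions at which the entries coincide. For orbit matrices $C_i$, the number

$$
\operatorname{tr}(P_{\mathcal F}C_1\cdots P_{\mathcal F}C_r) \tag{3}
$$

counts chains in $\mathcal F$ together with orderings of their members that have prescribed coincidences between neighbours. These coincidences determine the type. Chains of one type admit equally many such orderings, as is seen by matching their runs. Thus (3) is a fixed multiple of the number of chains of one type, and every type occurs with a positive multiple. This proves necessity.

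Conversely, if the counts agree, then every word in $P_{\mathcal F}$ and elements of $\mathcal C$ keeps its trace when $\mathcal F$ is replaced by $\mathcal F'$. We apply the Specht–Wiegmann argument, which is used for a similar purpose in [10]. Both families of matrices are closed under transposition. They therefore define semisimple representations with equal characters, and so are simultaneously similar. The orthogonal factor $T$ in the polar decomposition of the similarity is again a similarity. It commutes with $\mathcal C$, so it comes from $\mathbb R[\mathfrak S_m]$ by the double commutant theorem. This algebra acts faithfully on $E_m$, hence $T$ or $-T$ is a transplantation. ∎

Fix $T$. Call functions $g,g'$ on $k$-subsets *related* if $T$ intertwines the operators $D_g,D_{g'}$ of multiplication by them on $E_k$. We shall use three rules.

- **(R1)** Relatedness is preserved by products and by composition with any function on $\mathbb R$. Related indicators have supports of equal size.
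- **(R2)** It is preserved by $g\mapsto g^\downarrow$, where $g^\downarrow(J)=\sum_{j\notin J}g(J\cup\{j\})$. Indeed, $D_{g^\downarrow}=\partial D_g\partial^*$, where $\partial$ deletes the last entry of a tuple.
- **(R3)** Related functions satisfy $Tg=g'$ as vectors of $E_k$. If $k=2$, then $T$ also intertwines on $E_1$ the matrices $(g(\{i,j\}))$ and $(g'(\{i,j\}))$ with zero diagonal. Indeed, the first is $\partial_1D_g\partial_2^*$, where $\partial_1,\partial_2$ are the two deletions.

Let $\rho_k(J)$ be the number of $k$-element members of $\Sigma$ that contain $J$. If $T$ transplants $\Sigma$ to $\Sigma'$, then by (R2) the functions $\rho_k$ and $\rho'_k$ are related on sets of each size.

## 3. The criterion of isospectrality

**Theorem 1.** *For complexes $\Sigma,\Sigma'$ the following are equivalent:*

*(a) they are isospectral for every symmetric measure;*

*(b) they are isospectral for all weights in some nonempty open set;*

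*(c) they are transplantable;*

*(d) they have equally many chains of each type.*

*Moreover, there is an open dense set $\mathcal W_m$ of weights such that, for each $w\in\mathcal W_m$, two complexes are isospectral for $w$ if and only if they are transplantable.*

*Proof.* Proposition 1 gives (c)⇔(d). For symmetric $\mu$ the operator $R_\mu$ commutes with every transplantation, so (c)⇒(a) by (2). Clearly (a)⇒(b).

Assume (b). The difference $p_r(\Sigma,w)-p_r(\Sigma',w)$ is a polynomial on the space of symmetric continuous functions. It vanishes on an open set, hence identically. Since (2) is weakly continuous in $\mu$, we get (a).

Once (a)⇒(c) is proved, the weights for which a given non-transplantable pair is isospectral form a closed set without interior. There are finitely many pairs, so the last assertion follows. We now prove (a)⇒(c).

*Step 1: diagrams.* Take $u^1,\dots,u^r\in[0,\infty)^m$ and put $x^i_j=1/(1+u^i_j)$. If $x=1/(1+u)$ and $y=1/(1+v)$, then $\min(x,y)-xy=xy\min(u,v)$. Apply (1) and (2) to

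$$
\mu=\sum_{i=1}^rt_i\,(x^i_1\cdots x^i_m)^{-2}\sum_{\sigma\in\mathfrak S_m}\delta_{\sigma x^i},\qquad t_i>0.
$$

The coefficient of $t_1\cdots t_r$ in $p_r$ is

$$
\sum_{\pi\in\mathfrak S_r}\ \sum_{\sigma_1,\dots,\sigma_r\in\mathfrak S_m}\ \sum_{S_1,\dots,S_r\in\bar\Sigma}\ \prod_{i=1}^r\prod_{j\in S_i}\min\Big(u^{\pi(i)}_{\sigma_i(j)},\,u^{\pi(i+1)}_{\sigma_{i+1}(j)}\Big). \tag{4}
$$

By (a), this function is the same for $\Sigma$ and $\Sigma'$. Taking $r=1$ and $u^1=(t,\dots,t)$ shows that they have equally many members of each size.

For $r\ge3$, each term of (4) is a product of minima over the edges of a simple graph, its *diagram*. The vertices are the variables $u^i_j$, which we arrange in rows $i=1,\dots,r$. Diagrams have two properties.

- **(D1)** Edges join only rows that are adjacent in the cyclic order $\pi$.
- **(D2)** A connected component has at most one vertex in each row.

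For variables $s,t$, define *contraction* as the left minus the right derivative in $s$ at $s=t$. It is computed when the other variables differ from $t$, and extended by continuity. This is a linear operation on functions. Apply it to the product of minima over a multigraph with $\nu$ edges between $s$ and $t$. The result is $\nu$ times the product for the multigraph in which one such edge is deleted and $s,t$ are merged. In particular it is zero if $\nu=0$.

*Step 2: isolating one diagram.* Take any chain of sets of size at least two, and repeat each member four times in succession. This does not change the number of chains of its type in any family, because the type records which neighbours are equal. Denote the new chain by $(S_1,\dots,S_r)$. Let $\Delta$ be its diagram for identity permutations $\pi,\sigma_i$. The components of $\Delta$ are cycles through all rows, and paths (possibly single vertices) that miss at least one row. Hence:

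- **(D3)** Two vertices of one component of $\Delta$ that lie in rows $i,i+1$ are joined in $\Delta$.

Choose $j_i\in S_i$ with $j_i\ne j_{i+1}$ for all $i$ modulo $r$. If all the $S_i$ are equal, alternate two elements. Otherwise start with some $j_i\in S_i\setminus S_{i-1}$ and continue greedily round the circle. *Mark* the edges $u^i_{j_i}u^{i+1}_{j_i}$. They are pairwise disjoint.

Apply the following linear functional to (4). Take the homogeneous part whose degree is the number of edges of $\Delta$. Contract the marked edges, and then all other edges of $\Delta$ except one in each cycle. Finally, set the variable representing each cycle equal to $1$, and all other variables equal to $0$.

The diagram $\Delta$ gives a positive value. Suppose that a diagram $\Delta'$ gives a nonzero value. Since the marked edges are disjoint, they all belong to $\Delta'$. By (D1), all edges of $\Delta'$ then join rows of the form $i,i+1$.

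Each contraction uses up an edge of $\Delta'$ with both ends in one component of $\Delta$, and these edges connect the vertices of each component. An unused edge has both ends on cycles of $\Delta$, since otherwise the final substitution gives zero. By (D2), its ends lie on the same cycle. Now (D3) gives $\Delta'\subset\Delta$. The numbers of edges agree, so $\Delta'=\Delta$.

Thus the number of terms of (4) with diagram $\Delta$ is the same for $\Sigma$ and $\Sigma'$. In such a term $\pi$ is a rotation or a reflection, and reindexing shows that these $2r$ choices contribute equally. For $\pi=\mathrm{id}$, a chain contributes exactly when it has the same multiset of runs as $(S_i)$. The number of admissible $(\sigma_i)$ is then the number of row-preserving automorphisms of $\Delta$. We conclude that

$$
\mathcal F=\{S\in\bar\Sigma:|S|\ge2\},\qquad\mathcal F'=\{S\in\bar\Sigma':|S|\ge2\}
$$

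have equally many chains of each type. By Proposition 1, some $T$ transplants $\mathcal F$ to $\mathcal F'$.

*Step 3: small sets.* Let $Z$ be the set of points that lie in no two-element member of $\Sigma$, and define $Z'$ likewise. By (R1) and (R2), $T$ maps $\mathbb R^Z\subset E_1$ onto $\mathbb R^{Z'}$. The singletons of $\bar\Sigma$ lie in $Z$, and by Step 1 some bijection $\beta:Z\to Z'$ takes them to those of $\bar\Sigma'$.

The map $T^{-1}\beta$ is orthogonal on $\mathbb R^Z$ and fixes $1_Z$. For $|Z|\ge2$, the complement of $1_Z$ is a nontrivial absolutely irreducible representation of $\mathfrak S_Z$. By the Wedderburn decomposition, $T^{-1}\beta$ is induced by a transplantation $T_0\in\mathbb R[\mathfrak S_Z]$. For $|Z|\le1$ take $T_0=1$.

Permutations of $Z$ preserve $\mathcal F$, because $\mathcal F$ contains every set of size at least two that meets $Z$. Hence $TT_0$ intertwines $P_{\bar\Sigma}$ and $P_{\bar\Sigma'}$ on all $E_k$, $k\ge1$. On $E_0$ they coincide by Step 1. ∎

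## 4. Non-congruent isospectral problems

### 4.1. The least dimension

Let $k$ be odd. Fix $k$ disjoint pairs in $M$, called *axes*, and label the points of each axis $+$ and $-$. A *transversal* consists of one point from each axis. Its sign is the product of the labels.

**Proposition 2.** *Let $\Theta$ be a family of sets, each meeting fewer than $k/2$ axes. Let $\Sigma^\pm$ be the complex generated by $\Theta$ and the transversals of sign $\pm$. Then $\Sigma^+$ and $\Sigma^-$ are transplantable.*

*Proof.* Let $s_i$ transpose the points of the $i$-th axis. Write the majority function on $\{\pm1\}^k$ as a multilinear polynomial, and put $T=\operatorname{Maj}(s_1,\dots,s_k)$. The $s_i$ are commuting involutions, so $T=T^*$ and $T^2=1$. Since $\operatorname{Maj}(1,\dots,1)=1$, this is a transplantation.

A function of $x_S$, $S\in\Theta$, is fixed by more than half of the $s_i$, and hence by $T$. Majority is odd, so all its monomials have odd degree. Therefore $T$ sends a function of the variables of a transversal to a sum of functions of transversals of the opposite sign. So $T$ interchanges the ranges of $Q_{\Sigma^+}$ and $Q_{\Sigma^-}$. ∎

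**Remark 1.** Exchanging even and odd transversals is the parity device of Cai, Fürer and Immerman [4]. The role of $T$ resembles that of the switching matrix of Godsil and McKay [8].

To exclude small dimensions we need a fact about six points.

**Proposition 3.** *Consider two colourings of the vertices and edges of $K_6$. In each, let vertices of one colour have the same degree in every edge colour. Represent vertex colours by diagonal indicator matrices and edge colours by adjacency matrices. If an orthogonal matrix $T$ with $T\mathbf1=\mathbf1$ conjugates each of these matrices to its counterpart, then the colourings are isomorphic.*

*Proof.* The sets $X$ for which $T\mathbb R^X$ is a coordinate subspace form a Boolean algebra. Call its atoms *cells*, and relabel the second colouring so that $T\mathbb R^C=\mathbb R^C$ for every cell $C$. Each cell has one vertex colour. The two colourings have the same degrees, the same numbers of edges of each colour within and between cells, and the same numbers of triangles of each colour within a cell.

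No cell has two points, since an orthogonal $2\times2$ matrix fixing $\mathbf1$ is a permutation. Let $\{o\}$ be a cell, and let $X$ be the set of neighbours of $o$ of one colour in a larger cell $C$. Then $T1_X$ is an indicator, so $|X|\ne1,|C|-1$ by minimality of $C$. Thus $o$ is joined to $C$ in a single colour, or *splits* it as $2+2$ or $2+3$. We go through the sizes of the largest cell $C$. Size one is trivial.

*Size three.* If a colour occurred on exactly one edge inside $C$, its degree vector would be the indicator of two points, which is excluded as above. So the triangle has one colour. If there are two such cells, each colour between them is regular. A decomposition of $K_{3,3}$ into regular colour classes is determined up to isomorphism by their degrees.

*Size four.* If $C$ is not split, each colour inside it is a union of perfect matchings, and the degrees determine the colouring.

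If exactly one partition $C=X\cup Y$ occurs, equality of degrees shows that the edges between $X$ and $Y$ form two monochromatic matchings. Their colours, and those of the edges $X$ and $Y$, are determined by the invariant numbers $\langle A1_X,1_Y\rangle$, $\langle A1_X,1_X\rangle$, $\langle A1_Y,1_Y\rangle$. Here $A$ runs over the adjacency matrices inside $C$.

If two partitions occur, let $\chi_1,\chi_2$ be their sign vectors and $\chi_3=\chi_1\chi_2$. Relabel so that $T$ fixes $\chi_1,\chi_2$. Then $T\chi_3=-\chi_3$, since $C$ is a cell. As $A$ has zero diagonal,

$$
\langle A1_C,\chi_i\rangle+\langle A\chi_j,\chi_k\rangle=0,\qquad\{i,j,k\}=\{1,2,3\}.
$$

The same holds for $TAT^{-1}$, for which exactly one summand changes sign. So both summands vanish, and $TAT^{-1}=A$.

*Size five.* If $C$ is not split, it has one colour or consists of two pentagons. Otherwise $o$ is joined to $p,q$ in colour $\alpha$ and to the other three points in colour $\beta$. Inside $C$ these colours have degrees $(k,k,k+1,k+1,k+1)$ and $(l+1,l+1,l,l,l)$, and other colours are regular. Parity leaves $(k,l)=(3,0),(1,0),(1,2)$.

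In the first case $\beta$ is the edge $pq$ and $\alpha$ is the rest. In the second, $\beta$ is $pq$, $\alpha$ completes it to a pentagon, and the remaining pentagon has one colour. In the third, $\alpha$ is a path from $p$ to $q$ or is $pq$ plus a triangle, and $\beta$ is the rest. The triangle count separates these two possibilities.

*Size six.* All colours are regular. The degree lists $(5)$ and $(4,1)$ determine the colouring. Otherwise one colour, or a union of two matchings, is a 2-factor. The triangle count tells whether it is two triangles or a hexagon. The complement of two triangles is $K_{3,3}$, treated above.

The complement of a hexagon is a prism, which has four perfect matchings. One of them leaves two triangles and is recognized by the triangle count. The other three partition the prism, and the symmetries of the coloured hexagon permute them in all ways. So the colouring is again determined. ∎

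**Theorem 2.** *Non-congruent transplantable complexes exist if and only if $m\ge7$. Thus for $m\le6$ the spectrum for any $w\in\mathcal W_m$ determines $\Sigma$ up to congruence, while for $m\ge7$ this fails for every symmetric measure.*

*Proof.* Let $m\ge7$. Take axes $a=\{a^+,a^-\}$, $b=\{b^+,b^-\}$, $c=\{c^+,c^-\}$, a seventh point $o$, and

$$
\Theta=\big\{\{o,a^+\},\{o,b^+\},\{o,c^+\}\big\}.
$$

By Proposition 2, $\Sigma^+$ is transplanted to $\Sigma^-$ by

$$
T=\tfrac12(s_a+s_b+s_c-s_as_bs_c). \tag{5}
$$

In both complexes $o$ is the only point that lies in a pair but in no triple. Its three neighbours form a member of $\Sigma^+$ and not of $\Sigma^-$. So the complexes are not congruent.

For the converse we may take $m=6$, since condition (d) of Theorem 1 does not involve $m$. Let $T$ transplant $\Sigma$ to $\Sigma'$. Colour a pair $J$ by $(\rho_2(J),\dots,\rho_6(J))$. Colour a point by its membership in $\Sigma$ and its degrees in the edge colours. By (R1)–(R3) and Proposition 3, we may relabel $\Sigma'$ so that the two colourings coincide.

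On an $m$-set, a function on $k$-subsets with $k\ge\max(2,m-2)$ is determined by its sums over the subsets containing each pair [9]. Hence $\Sigma$ and $\Sigma'$ can differ only in triples. The function $\theta=1_\Sigma-1_{\Sigma'}$ on triples has zero sum over the triples through any pair. Assume that $\theta\ne0$.

The triples through one fixed point define a signed graph on the other five points. This graph determines $\theta$, by the result just quoted with $m=5$, $k=3$. Positive and negative degrees agree at each vertex, so all degrees and the number of edges are even. The graph is therefore $K_5$, a bowtie or a 4-cycle. In each case the signs are unique up to isomorphism, so $\theta$ is isomorphic to the example given below.

*Case 1: $K_5$.* Here $\theta=1$ on the ten triangles of the six-vertex projective plane and $\theta=-1$ on the other triples. Both complexes contain all pairs and no 4-set. By uniqueness $\theta$ is isomorphic to $-\theta$, so they are congruent.

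*Case 2: the bowtie.* For suitable axes, $\theta=1$ on $a\cup\{b^\pm\}$, $b\cup\{c^\pm\}$, $c\cup\{a^\pm\}$, $\theta=-1$ on the other six non-transversal triples, and $\theta=0$ on transversals. Again both complexes contain all pairs and no 4-set. Their common transversals form a subset of $\{0,1\}^3$. Any symmetry of this subset that transposes two axes negates $\theta$, and so is a congruence.

Such a symmetry always exists. Up to symmetries and complementation, the subset has at most one point or is one of

$$
\begin{gathered}
\{000,001\},\ \{000,110\},\ \{000,111\},\ \{000,100,010\},\ \{100,010,001\},\ \{000,001,110\},\\
\{000,100,010,110\},\ \{000,100,010,001\},\ \{000,100,010,111\},\\
\{100,010,001,111\},\ \{000,001,110,111\},\ \{000,100,110,111\}.
\end{gathered}
$$

The last is invariant under $(x,y,z)\mapsto(1-z,1-y,1-x)$, and the others under $(x,y,z)\mapsto(y,x,z)$.

*Case 3: the 4-cycle.* Here $\theta$ is the sign on transversals and zero elsewhere. All pairs other than axes belong to both complexes. A member with more than three points contains no transversal, so it is a union of two axes. For distinct axes put

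$$
U_{ab}=\{\eta=\pm1:a\cup\{b^\eta\}\in\Sigma\},\qquad\varepsilon_{ab}=\sum_{\eta\in U_{ab}}\eta.
$$

If $\varepsilon_{ab}=\varepsilon_{cb}=0$, then $s_b$ is a congruence. Assume that this happens for no axis. Let $d(x)=\rho_3(\{x\})$ and $\delta_af=f(a^+)-f(a^-)$. Then

$$
\rho_3(\{a^\xi,b^+\})-\rho_3(\{a^\xi,b^-\})=\varepsilon_{ab},\qquad\delta_bd=\varepsilon_{ab}+\varepsilon_{cb}.
$$

The operator $T$ commutes with multiplication by $d$ on $E_1$ and by $\rho_3$ on $E_2$. Hence it fixes the following functions of $(x,y,z)$ in $E_3$: the function $g=d(x)\rho_3(\{x,y\})$, and each of $h=d(z)$, $h=\rho_3(\{x,z\})$, $h=d(z)^2$. So $\langle(P_\Sigma-P_{\Sigma'})g,h\rangle=0$, that is,

$$
\sum\delta_ad\;\varepsilon_{ab}\,\delta_cd=0,\qquad\sum\delta_ad\;\varepsilon_{ab}\,\varepsilon_{ac}=0,\qquad\sum\delta_ad\;\varepsilon_{ab}\,\delta_c(d^2)=0, \tag{6}
$$

with sums over the six orderings of the axes.

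The first sum equals $3\,\delta_ad\,\delta_bd\,\delta_cd$. So we may assume $\delta_bd=0$, which means $\varepsilon_{ab}=-\varepsilon_{cb}\ne0$. The second equation becomes $\varepsilon_{ba}\varepsilon_{ac}=\varepsilon_{bc}\varepsilon_{ca}$. Thus the nonzero vectors $(\varepsilon_{ba},\varepsilon_{ca})$ and $(\varepsilon_{bc},\varepsilon_{ac})$ agree up to sign. After renaming $c^\pm$ if necessary, they are equal.

We claim that $U_{ba}=U_{bc}$ and $U_{ca}=U_{ac}$. This is clear if both coordinates of the vector are nonzero. Otherwise $\delta_ad=\delta_cd\ne0$, and the third equation of (6) gives $d(a^+)+d(a^-)=d(c^+)+d(c^-)$. Counting triples, we get

$$
|U_{ba}|+|U_{ac}|=|U_{bc}|+|U_{ca}|.
$$

One of the two claimed equalities holds between singletons. The other concerns sets of size $0$ or $2$, and now follows.

Consider the permutation $a^\pm\leftrightarrow c^\pm$, $b^+\leftrightarrow b^-$. It negates $\theta$ and preserves the non-transversal triples of $\Sigma$. Since $U_{ab}$ and $U_{cb}$ are singletons, $a,c\in\Sigma$ and $a\cup b,\,c\cup b\notin\Sigma$. So it preserves the members of all other sizes as well, and is a congruence. ∎

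### 4.2. High dimensions

The number of complexes is doubly exponential in $m$. So is the size of the largest isospectral class.

**Theorem 3.** *For all large $m$ there are at least $2^{2^{m/25}}$ pairwise non-congruent complexes that are isospectral for every symmetric measure.*

*Proof.* Fix $n=\lfloor m/2\rfloor$ axes and an odd number $k=2l+1\sim n/8$. A given $k$-set of axes shares more than $l$ axes with at most $2^k\binom nl$ such sets. Greedy selection therefore gives a family $\mathcal I$ of $k$-sets with pairwise intersections at most $l$ and

$$
|\mathcal I|\ge\binom nk\Big/\Big(2^k\binom nl\Big)=2^{(\gamma+o(1))n},\qquad\gamma=H(\tfrac18)-\tfrac18-H(\tfrac1{16})>0.081,
$$

where $H$ is the binary entropy.

Choose a sign for each member of $\mathcal I$, and generate a complex by the transversals of the chosen signs. This gives $2^{|\mathcal I|}$ distinct complexes. By Proposition 2, changing one sign gives a transplantable complex, so all of them are transplantable to each other. A congruence class has at most $m!$ elements, and $\gamma/2>1/25$. ∎

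Nevertheless, such coincidences are rare.

**Theorem 4.** *The proportion of complexes that are transplantable to a non-congruent complex tends to zero as $m\to\infty$. Hence, for weights in $\mathcal W_m$, almost every complex is determined up to congruence by its spectrum.*

*Proof.* We use the theorem of Korshunov [13] and Korshunov and Shmulevich [14]; see also [19, Sec. 1.1]. For almost every $\Sigma$ there is $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ with the following properties:

- $\Sigma$ contains all sets of size at most $k-2$ and none of size at least $k+2$;
- it misses at most $2^{m/2}$ sets of size $k-1$ and contains at most $2^{m/2}$ sets of size $k+1$.

Fix $k$ and condition on the members of all sizes other than $k$. All but at most $2m2^{m/2}$ of the $k$-sets are then *free*: they belong to $\Sigma$ independently, with probability $1/2$.

Put $s=\lceil m/4\rceil+1$, so that $k+1\le2s<m$ for large $m$. As in the labelling of random graphs by degrees [1], we separate the $s$-sets by a local statistic:

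$$
g(J)=\sum_{j\notin J}(m+1)^{\rho_k(J\cup\{j\})},\qquad|J|=s.
$$

This number encodes the multiset of its exponents.

Let $J\ne J'$. Choose $a\in J'\setminus J$ and distinct $j_1,\dots,j_7\notin J\cup\{a\}$. Let $\mathcal A_l$ consist of the free sets that contain $J\cup\{j_l\}$ and avoid $a$ and the other six points. These families are disjoint. Since $\frac34H(\frac13)>\frac23$, for large $m$

$$
|\mathcal A_l|\ge\binom{m-s-8}{k-s-1}-2m2^{m/2}\ge2^{2m/3}.
$$

Condition on all sets outside $\bigcup\mathcal A_l$. This fixes $g(J')$. The seven numbers $\rho_k(J\cup\{j_l\})$ become independent shifted binomial variables with atoms at most $2^{-m/3}$. If $g(J)=g(J')$, each of them lies in a fixed set of at most $m$ values. So $g$ is injective except with probability at most $4^m(m2^{-m/3})^7\to0$.

Suppose that $g$ is injective and $T$ transplants $\Sigma$ to $\Sigma'$. Let $e_J\in E_s$ be the sum of the orderings of $J$. By (R1)–(R3), $Te_J=e_{\beta(J)}$ for a bijection $\beta$ of the $s$-sets. Since $T$ commutes with the matrix of intersection sizes, $\beta$ is an automorphism of the Johnson graph. For $m>2s$ every such automorphism comes from a permutation of $M$ [2, Sec. 9.1]. After relabelling $\Sigma'$ we have $Te_J=e_J$.

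For $s\le l\le2s$ let $f_J\in E_l$ be the sum of the tuples containing $J$. It is the image of $e_J$ under an equivariant map, so $Tf_J=f_J$. Write an $l$-set $S$ as $J\cup J'$ with $|J|=|J'|=s$. Then

$$
l!\,1_\Sigma(S)=\langle P_\Sigma f_J,f_{J'}\rangle=\langle P_{\Sigma'}f_J,f_{J'}\rangle=l!\,1_{\Sigma'}(S).
$$

In every other size $\Sigma$ contains all sets or none, and $\Sigma'$ contains equally many. Hence $\Sigma'=\Sigma$. ∎

### 4.3. Lebesgue measure

For a graph $\Gamma$ on $M$, let $\Sigma_\Gamma$ consist of its edges and all sets of size at most one.

**Theorem 5.** *Let $\Gamma,\Gamma'$ be $d$-regular graphs on $m\ge4$ vertices. The following are equivalent: $\Sigma_\Gamma$ and $\Sigma_{\Gamma'}$ are isospectral for Lebesgue measure; they are transplantable; the adjacency matrices $A,A'$ have the same spectrum.*

*Proof.* Let $Q$ be the projection associated with the edges of $\Gamma$, and $Q_0$ the one associated with all sets of size at least two. Then $p_r=\operatorname{tr}((Q_0-Q)R_\mu)^r$. For symmetric $\mu$ this expands into a term independent of $\Gamma$ and terms

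$$
\pm\operatorname{tr}(QR_1\cdots QR_n),\qquad1\le n\le r, \tag{7}
$$

where the $R_i$ are trace-class, commute with $\mathfrak S_m$, and do not depend on $\Gamma$. The only term with $n=r$ is $(-1)^r\operatorname{tr}(QR_\mu)^r$.

Let $L^0\subset L_2[0,1]$ be the subspace of mean zero. On $L^0\otimes L^0$ let $\tau$ be the flip, and put $\iota_{ij}g=g(x_i,x_j)$. Define $\partial$ on the range of $Q$ by

$$
\partial\,\iota_{ij}g=e_i\otimes g+e_j\otimes\tau g\ \in\ \mathbb R^m\otimes L^0\otimes L^0.
$$

For $R$ commuting with $\mathfrak S_m$ put

$$
Z=\iota_{12}^*R\iota_{34},\qquad Y=\iota_{12}^*R\iota_{13}-Z,\qquad X=\iota_{12}^*R\iota_{12}-Y-\tau Y\tau-Z.
$$

Then $\tau Z=Z\tau=Z$ and $\tau X=X\tau$. Define $\hat X\iota_{ij}=\iota_{ij}X$, and let $\mathbf J$ be the all-ones matrix. Comparing matrix elements for equal, adjacent and disjoint edges gives

$$
QRQ=\hat X+\partial^*\big(1\otimes Y+\tfrac14\mathbf J\otimes Z\big)\partial
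$$

on the range of $Q$. Also $\partial\hat X\partial^*=(d+A\otimes\tau)(1\otimes X)$ for every $X$ commuting with $\tau$.

Substitute these formulas in (7) and use $A\mathbf J=\mathbf JA=d\mathbf J$. The trace becomes $\sum_{k=0}^nc_k\operatorname{tr}A^k$, where the $c_k$ depend on $\Gamma$ only through $m,d$, and $c_n=\operatorname{tr}(Y_1\tau\cdots Y_n\tau)$. So cospectral graphs give complexes that are isospectral for every symmetric measure, hence transplantable by Theorem 1.

For Lebesgue measure, $R_\mu=\kappa^{\otimes m}$, where $\kappa$ is the strictly positive operator with kernel $1-\max(s,t)$. Put $a=\langle\kappa1,1\rangle=1/3$, $v=\kappa1-a\ne0$ and $V=\langle\cdot,v\rangle v$. Let $B$ be the compression of $\kappa$ to $L^0$, and $C=B-V/a$. Then $Y=a^{m-3}C\otimes V$, and

$$
\langle Cv,v\rangle=\min_{t\in\mathbb R}\langle\kappa(v+t),v+t\rangle>0.
$$

The range of $(Y\tau)^2$ is spanned by $Cv\otimes v$, which is an eigenvector of $Y\tau$ with eigenvalue $a^{m-3}\langle Cv,v\rangle$. Thus $\operatorname{tr}A^r$ enters $p_r$ with a nonzero coefficient. By induction on $r$, the Lebesgue spectrum determines all the traces $\operatorname{tr}A^r$. ∎

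**Remark 2.** We do not know whether isospectrality for Lebesgue measure implies transplantability for arbitrary complexes. The uniqueness assertions of Theorems 2 and 4 are proved for the weights in $\mathcal W_m$. These include weights arbitrarily close to $1$.

## 5. Consequences for testing independence

Suppose that the margins are known, so that they may be taken uniform. Fix a symmetric measure $\mu$. For a nonempty complex $\Sigma$, the process suggested in [16, Remark 3] can be written as

$$
W_{\Sigma,n}(x)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{S\in\bar\Sigma}\ \prod_{j\in S}\big(\mathbb I(X_{ij}\le x_j)-x_j\big)\prod_{j\notin S}x_j.
$$

It is built from the Möbius components of the empirical process [5, 7], and omits the interactions listed in $\Sigma$. Put $B_{\Sigma,n}=\int W_{\Sigma,n}^2\,d\mu$.

**Proposition 4.** *Let the observations have density $1+h/\sqrt n$, where $h$ is bounded and has mean zero. Then $B_{\Sigma,n}$ has a limit law $\mathcal L(\Sigma,h)$, and:*

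*(a) $\mathcal L(\Sigma,0)=\mathcal L(\Sigma',0)$ if and only if $\Sigma$ and $\Sigma'$ are isospectral for $\mu$;*

*(b) if $T$ transplants $\Sigma$ to $\Sigma'$, then $\mathcal L(\Sigma,h)=\mathcal L(\Sigma',Th)$.*

*Proof.* The summands $x\mapsto(Q_{\bar\Sigma}\phi_x)(\mathbf X_i)$ are independent and bounded in $L_2(\mu)$. Their covariance operators converge in trace norm to the operator with kernel $G_\Sigma$. By the central limit theorem in Hilbert space, $W_{\Sigma,n}$ converges to a Gaussian element with this covariance and mean $\langle Q_{\bar\Sigma}h,\phi_x\rangle$.

For $h=0$ its squared norm has Laplace transform $\prod_k(1+2z\lambda_k)^{-1/2}$, where the $\lambda_k$ are the eigenvalues. This proves (a). The operator $T$ is orthogonal on $L_2(\mu)$ and carries the mean and covariance for $(\Sigma,h)$ to those for $(\Sigma',Th)$. This proves (b). ∎

If $h$ is symmetric, then $Th=h$. Hence all the tests given by Theorem 3 have the same asymptotic critical values, and the same limiting power against every exchangeable alternative of the above form. They are nevertheless different tests. In the seven-dimensional example (5), take

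$$
h(x)=(1-2x_{a^+})(1-2x_{b^+})(1-2x_{c^+}).
$$

Then $Q_{\bar\Sigma^+}h=0$ and $Q_{\bar\Sigma^-}h=h$. For Lebesgue measure, the first test has limiting power equal to its level, while the second detects this dependence.
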